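\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[A Gaussian min-max theorem for log-concave posteriors]{A convex Gaussian min-max theorem for log-concave posteriors via the TAP free energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convex Gaussian min-max theorem (CGMT) gives the high-dimensional behavior of essentially any convex estimator trained on Gaussian features. Bayesian and Gibbs learners integrate instead of minimizing, and for them exact results have been obtained one model at a time. We prove a version of the CGMT for these learners. For an arbitrary convex potential, we show that the Thouless--Anderson--Palmer (TAP) functional is convex, that its minimum equals the negative log-evidence up to an error $O(N^{2/3}\log K)$, and that the posterior mean is a near-minimizer. Here $N$ is the sample size plus the dimension, and $K$ is a crude nondegeneracy parameter. We assume no separability, smoothness, strong convexity or correct specification, and in classification the result holds for all labelings of the data at once. The proof rests on the observation that, once the mean is fixed, the free energy barely changes under low-rank perturbations of the design.
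\end{abstract}

\maketitle

\section{Introduction}

Much of the exact theory of high-dimensional learning concerns the following model. The rows of an $n\times d$ matrix $X$ are independent Gaussian feature vectors, and a parameter $w\in\R^d$ is scored by a convex function $\psi(w,Xw)$, typically a penalty plus a training loss. The convex Gaussian min-max theorem (CGMT) \cite{Gordon,Stojnic,TOH} describes the minimum of this function, and its minimizer, through an auxiliary problem in which the matrix is replaced by two Gaussian vectors. It asks for convexity and little else. For this reason it has become a standard tool for models with correlated features, structured penalties or hard constraints; see \cite{TAH,CMW,Loureiro}.

A Bayesian learner, or a Gibbs learner at positive temperature, works instead with the posterior and its free energy, or negative log-evidence:
\begin{equation}\label{def:F}
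\rho_X(w)=e^{F(X)-\psi(w,Xw)},\qquad F(X)=-\log\int_{\R^d}e^{-\psi(w,Xw)}\,dw.
\end{equation}
When $n$ and $d$ are proportional, the posterior does not collapse to its mode, and the CGMT does not determine $F(X)$ to leading order. Statistical physics predicts that $F(X)$ is nonetheless the value of a finite-dimensional optimization problem, whose objective is the Thouless--Anderson--Palmer (TAP) free energy \cite{TAP,Mezard,KMTZ}.

To our knowledge, no theorem with the scope of the CGMT has been available for \eqref{def:F}. The TAP formula has been proved for linear regression with a spherical prior \cite{QiuSen} or a correctly specified product prior \cite{CFLM}. Log-concave models have been treated by the cavity method \cite{ST,Talagrand,BCPS,SaenzSur}, which removes one coordinate or one observation at a time and thus relies on a product structure. Section \ref{se:literature} gives more detail.

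In this paper we prove the TAP formula for every convex $\psi$, subject only to a nondegeneracy condition which enters the error through its logarithm. We also prove that the TAP functional is convex. Every log-concave posterior with Gaussian design is thereby reduced to an explicit convex M-estimator, and a CGMT at positive temperature follows.

\subsection{Setting and main results}

Let $X\in\R^{n\times d}$ have independent standard Gaussian entries, and set $N=n+d$. We write points of $\R^N=\R^d\times\R^n$ as $x=(w,u)$ or $z=(m,v)$, and we let $E_X=\{(w,Xw):w\in\R^d\}$ be the graph of $X$. The potential $\psi:\R^N\to\R\cup\{+\infty\}$ is deterministic and satisfies:
\begin{itemize}
\item[\textbf{(A.1)}] $\psi$ is convex and lower semicontinuous, and the interior $\Omega$ of $\{\psi<\infty\}$ is nonempty.
\item[\textbf{(A.2)}] For some $K\ge 2N$, we have $\psi(w,u)\ge |w|/K-K$ for all $(w,u)$.
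\end{itemize}
Any proper log-concave prior and bounded likelihood satisfy (A.2) for some $K$. We call a point $z$ \emph{$K$-regular} if $\psi\le K$ on the closed ball $B(z,1/K)$, and we call $X$ \emph{$K$-feasible} if $E_X$ contains a $K$-regular point. This is a quantitative Slater condition, and it ensures that $\rho_X$ is well defined. All of these conditions are preserved when $K$ increases.

For a probability density $\mu$ with finite second moment, let $\Ent(\mu)=\int\mu\log\mu$. For a vector-valued function $f$, let $\Var_\mu(f)=\E_\mu|f-\E_\mu f|^2$. The \emph{TAP functional} is
\begin{equation}\label{def:Psi}
\Psi(z)=\inf_{\mu,V}\left\{\int\psi\,d\mu+\Ent(\mu)+\frac n2\log(2\pi V)+\frac{\Var_\mu(u)}{2V}\right\},
\end{equation}
where $\mu$ ranges over such densities on $\R^N$ with mean $z$, and $V$ over real numbers with $V\ge\Var_\mu(w)$. It does not depend on $X$. The \emph{primary problem} is
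\[
\Phi(X)=\inf_{m\in\R^d}\Psi(m,Xm).
\]
Let $g\in\R^n$ and $h\in\R^d$ be independent standard Gaussian vectors. The \emph{auxiliary problem} on a set $S\subset\R^N$ is
\[
\Phi'_S=\inf\Big\{\Psi(m,v):(m,v)\in S,\ \big|v-|m|g\big|\le h\cdot m\Big\},\qquad \Phi'=\Phi'_{\R^N}.
\]
Finally, let $\bar w$ denote the mean of $\rho_X$.

\begin{theorem}\label{th:main}
Assume (A.1--2), and let $\varepsilon=CN^{2/3}\log K$ for a sufficiently large universal constant $C$. Let $\mathcal F$ be the event that $X$ is $K$-feasible.
\begin{enumerate}[(1)]
\item The function $\Psi$ is convex, finite on $\Omega$, and $+\infty$ elsewhere. If $\psi(w,u)-\frac\lambda2|w|^2$ is convex for some $\lambda\ge0$, then so is $\Psi(m,v)-\frac\lambda2|m|^2$.
\item There is an event $\mathcal E$ with $\PP(\mathcal E)\ge1-K^{-N}$ such that, on $\mathcal E\cap\mathcal F$,
\[
|F(X)-\Phi(X)|\le\varepsilon\qquad\text{and}\qquad\Psi(\bar w,X\bar w)\le\Phi(X)+\varepsilon.
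\]
\item If $\lambda>0$ in (1), then on $\mathcal E\cap\mathcal F$ every $m$ with $\Psi(m,Xm)\le\Phi(X)+\varepsilon$ satisfies $|m-\bar w|^2\le8\varepsilon/\lambda$.
\item For every $t\in\R$ and every open set $S\subset\R^N$,
\begin{align*}
\PP\big(\mathcal F,\ F(X)<t-\varepsilon\big)&\le2\PP(\Phi'<t)+K^{-N},\\
\PP\big(\mathcal F,\ F(X)\ge t+\varepsilon\big)&\le2\PP(\Phi'\ge t)+K^{-N},\\
\PP\big(\mathcal F,\ (\bar w,X\bar w)\in S\big)&\le2\PP(\Phi'\ge t)+2\PP(\Phi'_S<t+\varepsilon)+K^{-N}.
\end{align*}
\end{enumerate}
\end{theorem}

Part (4) has the same form as the CGMT, with the free energy in place of the minimum and the posterior mean in place of the minimizer. It follows from (1), (2) and the classical theorem, and most of our work goes into (2).

In the usual proportional scaling, $F(X)$ is of order $N$ and $K$ is polynomial in $N$, so the relative error is $O(N^{-1/3}\log N)$. With our normalization of $X$, that scaling has $|w|$ of order one and $\lambda$ of order $N$, so the bound in (3) is $O(N^{-1/3}\log N)$ as well. The error $\varepsilon$ stays $o(N)$ as long as $\log K=o(N^{1/3})$.

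\begin{remark}
We do not claim that the exponent $2/3$ is optimal. Like the CGMT, the theorem is specific to Gaussian designs, and it stops at the auxiliary problem. Reducing that problem to scalar equations is a separate step which depends on the model.
\end{remark}

\subsection{Convexity of the TAP functional}

The objective in \eqref{def:Psi} contains the concave term $\frac n2\log V$, so the convexity of $\Psi$ is not apparent. For $z\in\Omega$ and $\beta,\gamma>0$, define
\begin{equation}\label{def:Lambda}
\Lambda(z,\beta,\gamma)=\sup_{\theta\in\R^N}\left\{-\log\int_{\R^N}\exp\Big(-\psi(z+x)-\frac\beta2|w|^2-\frac\gamma2|u|^2+\theta\cdot x\Big)dx\right\}.
\end{equation}
We will see in Lemma \ref{le:dual} that
\begin{equation}\label{eq:dual}
\Psi(z)=\inf_{V>0}\sup_{\beta>0}\left\{\Lambda(z,\beta,1/V)+\frac n2\log(2\pi V)-\frac{\beta V}2\right\}.
\end{equation}
The function $\Lambda$ is concave in $(\beta,\gamma)$, but it turns out to be jointly convex in $(z,\log\beta,\log\gamma)$. For even $\psi$ and $z=0$ this is a form of the B-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}. We adapt their argument, with the constraint on the mean taking over the role of symmetry.

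\subsection{The free energy at a fixed mean}

Following Plefka \cite{Plefka}, we study the free energy with the mean held fixed:
\begin{equation}\label{def:Gamma}
\Gamma_X(z)=\sup_{\zeta\in\R^d}\left\{-\log\int_{\R^d}\exp\big(-\psi(z+(w,Xw))+\zeta\cdot w\big)\,dw\right\},\qquad z\in\Omega.
\end{equation}
Its minimum over $E_X$ is $F(X)$. We prove that $\Gamma_X$ is uniformly close to $\Psi$ on the regular points of $E_X$.

A rank-one change of $X$ can move $F(X)$ by an amount of order $N$. Our main observation is that it moves $\Gamma_X(z)$ by only $O(\log K)$. We may therefore force the graph of $X$ to contain $k\approx N^{1/3}$ points of our choosing at negligible cost. This turns a lower bound on an averaged $k$-replica partition function into an upper bound on $\Gamma_X(z)$, which fails by a margin $t$ with probability at most $K^{CN}e^{-kt}$. A $k$th moment estimate gives the opposite bound with the same tail. Both tails are light enough for a union bound over $z$.

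The use of many replicas to gain uniformity in the mean is due to Subag \cite{Subag}; see also \cite{CPS}. There the uniformity comes from Gaussian concentration, which needs a Lipschitz bound that we do not have. Planting solutions in the disorder is a familiar device in random constraint satisfaction \cite{ACO}.

\subsection{Applications to Bayesian classification}

Let $X_i$ be the rows of $X$, and let $y\in\{-1,1\}^n$ be labels. Given a prior $e^{-R}$ and a loss $\ell$, consider
\[
\psi_y(w,u)=R(w)+\sum_{i=1}^n\ell(y_iu_i).
\]
Let $K\ge2N$. We assume that $R$ is convex and lower semicontinuous, that $R(w)\ge|w|/K-K$, and that $R\le K$ on some closed ball of radius $1/K$. This allows nuclear norm priors, fused lasso priors, and uniform priors on convex bodies. Features with a positive definite covariance $\Sigma$ are covered by absorbing $\Sigma^{1/2}$ into $R$. We assume that $\ell$ is convex with $0\le\ell(t)\le K(1+t^2)$, as are the logistic, probit and hinge losses. Define
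\begin{align*}
R_\beta(m)&=\sup_{a\in\R^d}\left\{-\log\int e^{-R(w)-\beta|w-a|^2/2}\,dw-\frac\beta2|m-a|^2\right\},\\
\ell_V(t)&=\sup_{a\in\R}\left\{-\log\E\,e^{-\ell(a+\sqrt V\xi)}-\frac{(t-a)^2}{2V}\right\},\qquad \xi\sim\mathcal N(0,1).
\end{align*}

\begin{proposition}\label{pr:classification}
With probability at least $1-K^{-N}$, the following holds simultaneously for all $y\in\{-1,1\}^n$. The function
\[
m\mapsto\inf_{V>0}\sup_{\beta>0}\left\{R_\beta(m)+\sum_{i=1}^n\ell_V(y_iX_i\cdot m)-\frac{\beta V}2\right\}
\]
is convex, and both its infimum and its value at the posterior mean are within $CN^{2/3}\log K$ of the free energy of $\psi_y$.
\end{proposition}

In particular, the labels may be an arbitrary function of $X$, and no teacher model is needed. The proof is given at the end of Section \ref{se:proof}.

\subsection{The quadratic case}

As a check on the formula, take $\psi(w,u)=\frac\lambda2|w|^2+\frac12|u-y|^2$ with $\lambda>0$ and $y\in\R^n$. Then \eqref{eq:dual} gives $\Psi=\psi+c$, where
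\[
c=\inf_{V>0}\sup_{\beta>0}\left\{\frac d2\log\frac{\lambda+\beta}{2\pi}+\frac n2\log(1+V)-\frac{\beta V}2\right\}.
\]
The primary problem is ridge regression, whose solution is exactly $\bar w$. Theorem \ref{th:main}(2) says that $\frac12\log\det((\lambda I+X^\top X)/2\pi)$ is close to $c$. The critical point equations $V=d/(\lambda+\beta)$ and $\beta=n/(1+V)$ are those of the Marchenko--Pastur law, as they should be.

\subsection{Related literature}\label{se:literature}

The rigorous study of log-concave models at positive temperature goes back to Shcherbina and Tirozzi \cite{ST} and Talagrand \cite[Chapter 3]{Talagrand}, who solved the Gardner problem. Barbier, Panchenko and S\'aenz \cite{BPS} proved concentration of multioverlaps for a broad class of log-concave Gibbs measures. Mismatched regression with a Gaussian prior is analyzed in \cite{BCPS}. S\'aenz and Sur \cite{SaenzSur} describe finite-dimensional posterior marginals in generalized linear models, in the regime where a scalar fixed point system has a unique solution. See also \cite{CCGM} on the free energy of single-layer networks, and \cite{ZouReeves} on Gaussian comparison theorems for posterior inference. Where the cavity method applies, it gives finer information than Theorem \ref{th:main}, such as the law of a single coordinate. For correctly specified models with product priors, the limiting free energy is known without convexity \cite{BKMMZ}.

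The functional \eqref{def:Psi} is not new. For separable $\psi$ it is essentially the Bethe-type free energy of \cite{KMTZ,RFSK}, whose critical points are fixed points of approximate message passing. The closest predecessors of Theorem \ref{th:main}(2) are the works on the linear model by Qiu and Sen \cite{QiuSen} and by Celentano, Fan, Lin and Mei \cite{CFLM}. The latter also proves local convexity of the TAP functional. Penalties of the form $R_\beta$ appear in Gribonval's work on denoising \cite{Gribonval}. Advani and Ganguli \cite{AG} used such penalties and losses, together with message passing, to argue that Bayes-optimal inference in separable log-concave models is equivalent to M-estimation. Proposition \ref{pr:classification} is an equivalence of this kind for arbitrary log-concave priors and arbitrary labels.

\subsection*{Outline of the paper}
Section \ref{se:prelim} collects facts about log-concave measures. Section \ref{se:TAP} studies $\Psi$ and proves Theorem \ref{th:main}(1), and Section \ref{se:rank} proves the low-rank stability of $\Gamma_X$. We bound $\Gamma_X$ from above in Section \ref{se:upper}, and we prepare the bound from below in Section \ref{se:lower}. Section \ref{se:proof} combines the two and completes the proofs.

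\section{Log-concave measures}\label{se:prelim}

From now on, $C$ denotes a positive universal constant whose value may change from line to line. Since $K\ge2N\ge4$, constants and powers of $N$ can be absorbed into $K^C$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\varphi_V$ for the density of $\mathcal N(0,VI_n)$. We often use the Gibbs inequality
\begin{equation}\label{eq:gibbs}
\int G\,d\nu+\Ent(\nu)\ge-\log\int e^{-G},
\end{equation}
which is an equality for $\nu\propto e^{-G}$. We also use two elementary estimates in $\R^j$: a ball of radius $a$ has volume at least $(2a/\sqrt j)^j$, and $\int e^{-a|x|}dx\le(2\sqrt j/a)^j$.

By the Pr\'ekopa--Leindler inequality, marginals and convolutions of log-concave functions are log-concave \cite{BL}. The next theorem lists the other known results that we need.

\begin{theorem}\label{th:known}
Let $\mu\propto e^{-G}$ be a log-concave probability density on $\R^j$.
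\begin{enumerate}[(1)]
\item \cite{BL} If $G(x)-\frac12x^\top Ax$ is convex for a positive definite matrix $A$, then $\Var_\mu(f)\le\E_\mu[\nabla f^\top A^{-1}\nabla f]$ for all smooth $f\in L^2(\mu)$.
\item \cite{Borell} We have $\E_\mu e^{a|x|}<\infty$ for some $a>0$, and $\E_\mu|x|^2\le C(\E_\mu|x|)^2$.
\item \cite[Theorem 5.14]{LV} If $\mu$ is centered with covariance $\Sigma$, then
\[
(2j)^{-Cj}\le\mu(0)\sqrt{\det\Sigma}\le(2j)^{Cj}.
\]
\end{enumerate}
\end{theorem}

The next two lemmas are standard as well, and their proofs are short.

\begin{lemma}\label{le:energy}
If $\mu\propto e^{-G}$ is a log-concave probability density on $\R^j$, then $\int G\,d\mu\le\inf G+j$.
\end{lemma}
\begin{proof}
By translation it suffices to prove $\int G\,d\mu\le G(0)+j$ when $G(0)<\infty$. Normalize so that $\int e^{-G}=1$. For $t\in(0,1)$, convexity and Jensen's inequality give
\[
t^{-j}=\int e^{-G(tx)}\,dx\ge\int e^{(1-t)(G-G(0))}\,d\mu\ge\exp\Big((1-t)\Big(\int G\,d\mu-G(0)\Big)\Big).
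\]
Take logarithms, divide by $1-t$, and let $t\uparrow1$.
\end{proof}

\begin{lemma}\label{le:tilt}
Let $G$ be convex on $\R^j$ and finite near $0$, with $e^{-G}$ integrable. Then
\[
\sup_{\theta}\Big\{-\log\int e^{-G(x)+\theta\cdot x}\,dx\Big\}=\min_{\nu\text{ centered}}\Big\{\int G\,d\nu+\Ent(\nu)\Big\}.
\]
The supremum is attained at a unique $\theta$, and the minimum at $\nu\propto e^{-G+\theta\cdot x}$.
\end{lemma}
\begin{proof}
The log-Laplace transform of $e^{-G}$ is strictly convex and lower semicontinuous. Its domain is open by Theorem \ref{th:known}(2), and it is coercive because $G$ is finite near $0$. It thus has a unique minimizer, at which its gradient vanishes. This means that the tilted measure is centered. Now apply \eqref{eq:gibbs} to $G-\theta\cdot x$.
\end{proof}

When $\E_\mu\nabla f=0$, the following inequality is the key lemma of \cite{CFM}. We follow the same proof and keep track of the extra term.

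\begin{lemma}\label{le:variance}
Let $\mu\propto e^{-G}$ be a probability density with $G(x)-\frac12|x|^2$ convex. For every quadratic polynomial $f$,
\[
\Var_\mu(f)\le|\E_\mu\nabla f|^2+\tfrac12\Var_\mu(\nabla f).
\]
\end{lemma}
\begin{proof}
We may assume that $G$ is finite and smooth. Indeed, running the Ornstein--Uhlenbeck semigroup for a time $t$ preserves the hypothesis, and all moments converge as $t\downarrow0$. Let $\mathcal L=\Delta-\nabla G\cdot\nabla$. For $\eta\in C_c^\infty$, Bochner's formula and Theorem \ref{th:known}(1), applied to each $\partial_i\eta$, give
\[
\E_\mu(\mathcal L\eta)^2\ge\E_\mu\|\nabla^2\eta\|_F^2+\E_\mu|\nabla\eta|^2\ge2\Var_\mu(\nabla\eta)+|\E_\mu\nabla\eta|^2.
\]
Splitting each gradient into its mean and its fluctuation, we also have
\[
-2\E_\mu[f\mathcal L\eta]=2\E_\mu[\nabla f\cdot\nabla\eta]\le|\E_\mu\nabla f|^2+|\E_\mu\nabla\eta|^2+\tfrac12\Var_\mu(\nabla f)+2\Var_\mu(\nabla\eta).
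\]
Hence $-2\E_\mu[f\mathcal L\eta]-\E_\mu(\mathcal L\eta)^2$ is at most the claimed bound. Its supremum over $\eta$ is $\Var_\mu(f)$, because the functions $\mathcal L\eta$ are dense in the mean-zero subspace of $L^2(\mu)$ \cite{CFM}.
\end{proof}

\section{The TAP functional}\label{se:TAP}

The definition \eqref{def:Lambda} of $\Lambda$ needs only (A.1). By Lemma \ref{le:tilt},
\begin{equation}\label{eq:Lambda-primal}
\Lambda(z,\beta,\gamma)=\min_{\mu\text{ with mean }z}\left\{\int\psi\,d\mu+\Ent(\mu)+\frac\beta2\Var_\mu(w)+\frac\gamma2\Var_\mu(u)\right\}.
\end{equation}
Let $\mu_{z,\beta,\gamma}$ be the centered density proportional to the integrand of \eqref{def:Lambda} at the optimal $\theta$. By the implicit function theorem $\Lambda$ is smooth, and
\begin{equation}\label{eq:derivatives}
\partial_\beta\Lambda=\tfrac12\Var_{\mu_{z,\beta,\gamma}}(w),\qquad\partial_\gamma\Lambda=\tfrac12\Var_{\mu_{z,\beta,\gamma}}(u).
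\end{equation}

\subsection{A priori bounds}

If $z=(m,v)$ is $K$-regular, then (A.2) and convexity give
\begin{equation}\label{eq:regular}
|\psi(z)|\le K,\qquad|m|\le2K^2,\qquad\psi(z+x)\le\psi(z)+2K^2|x|\quad\text{for }|x|\le1/K.
\end{equation}

\begin{lemma}\label{le:apriori}
Assume (A.1--2).
\begin{enumerate}[(1)]
\item We have $\Psi\ge\frac12\psi-K^C$ everywhere, and in particular $\Psi\ge-K^C$.
\item If $z$ is $K$-regular, then $|\Psi(z)-\psi(z)|\le Cd\log K$.
\item If $z$ is $K$-regular, then $\partial_\beta\Lambda(z,\beta,\gamma)\le K^C$ and $\gamma\,\partial_\gamma\Lambda(z,\beta,\gamma)\le n/2$ for all $\beta,\gamma>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\mu,V)$ be admissible in \eqref{def:Psi}, and let $\mu^w$ and $\mu^u$ be the two marginals of $\mu$. We have $\Ent(\mu)\ge\Ent(\mu^w)+\Ent(\mu^u)$, and \eqref{eq:gibbs} shows that $\Ent(\mu^u)+\frac n2\log(2\pi V)+\Var_\mu(u)/2V\ge0$. For $\delta\in(0,1)$, Jensen's inequality and (A.2) give
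\[
\int\psi\,d\mu\ge(1-\delta)\psi(z)+\delta\big(\E_\mu|w|/K-K\big).
\]
Applying \eqref{eq:gibbs} to $\mu^w$ with $G=\delta|w|/K$, we obtain
\[
\Psi(z)\ge(1-\delta)\psi(z)-\delta K-d\log(2\sqrt dK/\delta).
\]
The choice $\delta=1/2$ proves (1), and $\delta=1/K$ proves the lower bound in (2).

For the upper bound in (2), take $V=K^{-8}$. Let $w-m$ be uniform on the centered ball of radius $\sqrt V$. Independently, let $u-v$ have the law $\varphi_V$ conditioned on the centered ball of radius $\sqrt{2nV}$, which has probability at least $1/2$. Then $\int\psi\,d\mu\le\psi(z)+1$ by \eqref{eq:regular}, and the other terms in \eqref{def:Psi} add up to at most $Cd\log K+\log2$.

For (3), let $\mu=\mu_{z,\beta,\gamma}$. Since $\mu$ is centered, Lemma \ref{le:energy} gives $\E_\mu\psi(z+x)\le\psi(z)+N\le2K$. By (A.2) and \eqref{eq:regular}, $\E_\mu|w|\le5K^2$. Theorem \ref{th:known}(2), applied to the marginal of $w$, gives $\Var_\mu(w)\le K^C$. Theorem \ref{th:known}(1) gives $\Var_\mu(u)\le n/\gamma$. Conclude by \eqref{eq:derivatives}.
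\end{proof}

\begin{lemma}\label{le:dual}
Assume (A.1--2). The function $\Psi$ is finite on $\Omega$ and $+\infty$ elsewhere, and \eqref{eq:dual} holds on $\Omega$.
\end{lemma}
\begin{proof}
Every point of $\Omega$ is $K'$-regular for some $K'\ge K$, so finiteness follows from Lemma \ref{le:apriori}(2). A density with $\int\psi\,d\mu<\infty$ has its mean in $\Omega$, so $\Psi=+\infty$ elsewhere.

Fix $z\in\Omega$ and $V>0$. Once the mean is fixed, variances are linear in $\mu$. The minimization over $\mu$ in \eqref{def:Psi} is therefore a convex program with finite value and one inequality constraint. The uniform law on a small ball about $z$ is strictly feasible, so Lagrange duality holds \cite[Section 8.6]{Luenberger}. With \eqref{eq:Lambda-primal}, this gives \eqref{eq:dual} with a supremum over $\beta\ge0$. The value $\beta=0$ can be dropped because the right-hand side of \eqref{eq:Lambda-primal} is nondecreasing in $\beta$.
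\end{proof}

\subsection{Convexity}

\begin{proposition}\label{pr:B}
Under (A.1), the function $(z,a,b)\mapsto\Lambda(z,e^a,e^b)$ is convex on $\Omega\times\R^2$.
\end{proposition}
\begin{proof}
We show that the second derivative along any line is nonnegative at any given point. After translating and rescaling $w$ and $u$, we may assume that the point is $(0,0,0)$. Let $(\xi,a,b)$ be the direction of the line, and set $D=\mathrm{diag}(aI_d,bI_n)$. Let $\theta$ be optimal in \eqref{def:Lambda} at $(0,1,1)$, and let $\mu=\mu_{0,1,1}$. Define
\[
H_t(x)=\psi(x)+\tfrac12(x-t\xi)^\top e^{tD}(x-t\xi)-\theta\cdot(x-t\xi),\qquad L(t)=-\log\int e^{-H_t}.
\]
Then $\Lambda(t\xi,e^{ta},e^{tb})\ge L(t)$, with equality at $t=0$. It thus suffices to prove that $L''(0)=\E_\mu\ddot H_0-\Var_\mu(\dot H_0)$ is nonnegative. We compute
\[
\dot H_0=\tfrac12x^\top Dx-\xi\cdot x+\theta\cdot\xi,\qquad\ddot H_0=\tfrac12|Dx|^2-2\xi^\top Dx+|\xi|^2.
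\]
Since $\mu$ is centered, Lemma \ref{le:variance} gives $\Var_\mu(\dot H_0)\le|\xi|^2+\frac12\E_\mu|Dx|^2=\E_\mu\ddot H_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(1)]
Let $\Lambda_0$ be the function \eqref{def:Lambda} associated with the convex potential $\psi-\frac\lambda2|w|^2$. By \eqref{eq:Lambda-primal}, $\Lambda(z,\beta,\gamma)=\frac\lambda2|m|^2+\Lambda_0(z,\lambda+\beta,\gamma)$. Substituting $V=e^s$ and $\beta=pe^{-s}$ in \eqref{eq:dual}, we get
\[
\Psi(z)-\frac\lambda2|m|^2=\inf_{s\in\R}\sup_{p>0}\left\{\Lambda_0(z,\lambda+pe^{-s},e^{-s})+\frac n2(s+\log2\pi)-\frac p2\right\}.
\]
The map $s\mapsto\log(\lambda+pe^{-s})$ is convex, and $\Lambda_0$ is nondecreasing in its second argument. By Proposition \ref{pr:B}, the expression in braces is jointly convex in $(z,s)$. Taking the supremum over $p$ and then the infimum over $s$ preserves convexity. The claim about the domain is in Lemma \ref{le:dual}.
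\end{proof}

\section{Low-rank perturbations}\label{se:rank}

We assume (A.1--2) for the rest of the paper. In this section $X$ is a deterministic matrix. Fix a $K$-regular point $z=(m,v)$, and write $G(w)=\psi(z+(w,Xw))$. For a subspace $H\subset\R^d$, let $\Gamma^H$ be defined as in \eqref{def:Gamma} with the integral taken over $H$. Thus $\Gamma^{\R^d}=\Gamma_X(z)$ and $\Gamma^{\{0\}}=\psi(z)$. By Lemma \ref{le:tilt}, $\Gamma^H$ is the minimum of $\int G\,d\nu+\Ent(\nu)$ over centered densities $\nu$ on $H$, and we call the minimizer $\nu^H$. Lemma \ref{le:energy} gives $\int G\,d\nu^H\le G(0)+d\le2K$, so that
\begin{equation}\label{eq:width}
\int|m+w|\,d\nu^H\le3K^2,\qquad\int|w|\,d\nu^H\le5K^2.
\end{equation}

\begin{proposition}\label{pr:rank}
If $z$ is $K$-regular and $\|X\|,\|\tilde X\|\le K^3$, then
\[
|\Gamma_X(z)-\Gamma_{\tilde X}(z)|\le C\rank(X-\tilde X)\log K,\qquad|\Gamma_X(z)-\psi(z)|\le Cd\log K.
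\]
\end{proposition}
\begin{proof}
The quantity $\Gamma^H$ depends on $X$ only through its restriction to $H$. We can pass from $\R^d$ to $\ker(X-\tilde X)$, or to $\{0\}$, one dimension at a time. It therefore suffices to show that $|\Gamma^H-\Gamma^{H'}|\le C\log K$ when $H=H'\oplus\R e$ for a unit vector $e\perp H'$.

For one direction we thicken $\nu^{H'}$. Let $w'\sim\nu^{H'}$, let $t$ be independent and uniform on $[-K^{-5},K^{-5}]$, and set $\delta=1/K$. The law $\nu$ of $(1-\delta)w'+\delta te$ is a centered density on $H$. Since $G(te)\le K$ and $G\ge-K$, convexity gives $\int G\,d\nu\le\int G\,d\nu^{H'}+2$. Moreover,
\[
\Ent(\nu)=\Ent(\nu^{H'})-\dim(H')\log(1-\delta)-\log(2K^{-6}).
\]
Hence $\Gamma^H\le\Gamma^{H'}+C\log K$.

For the other direction we extend the optimal tilt $\zeta'\in H'$ of $\Gamma^{H'}$. Let
\[
f(t)=\int_{H'}e^{-G(w'+te)+\zeta'\cdot w'}\,dw'.
\]
This function is positive near $0$, and $f(0)=\exp(-\Gamma^{H'})$ is finite. By Pr\'ekopa--Leindler, it is finite everywhere and log-concave. We may thus choose $\tau\in\R$ with $f(t)e^{\tau t}\le f(0)$ for all $t$. Use first that $\nu^H$ is centered and satisfies \eqref{eq:width}, and then \eqref{eq:gibbs}:
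\begin{align*}
\Gamma^H+5&\ge\int\Big(G(w)-(\zeta'+\tau e)\cdot w+\frac{|e\cdot w|}{K^2}\Big)\,d\nu^H+\Ent(\nu^H)\\
&\ge-\log\int_\R f(t)e^{\tau t-|t|/K^2}\,dt\ \ge\ \Gamma^{H'}-\log(2K^2).\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{co:lipschitz}
If $z$ is $K$-regular and $\|X\|\le K^2$, then $\Psi$ and $\Gamma_X$ are $K^C$-Lipschitz on $B(z,1/4K)$.
\end{corollary}
\begin{proof}
Both functions are convex on $\Omega$. For $\Gamma_X$, this follows from Pr\'ekopa--Leindler applied for each $\zeta$ in \eqref{def:Gamma}. Every point of $B(z,1/2K)$ is $2K$-regular, so both functions are bounded by $K^C$ in absolute value on this ball, by Lemma \ref{le:apriori}(2) and Proposition \ref{pr:rank}. A convex function with such a bound is $K^C$-Lipschitz on the ball of half the radius.
\end{proof}

\section{The upper bound}\label{se:upper}

In this section and the next, we fix a $K$-regular point $z$ and set
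\[
k=\lceil N^{1/3}\rceil,\qquad r=100k^2.
\]
We also assume that $d\ge2r$, as the remaining case will need no probabilistic argument. The goal of this section is the following estimate.

\begin{proposition}\label{pr:upper}
For every $t\in\R$,
\[
\PP\big(\|X\|\le K^2,\ \Gamma_X(z)\ge\Psi(z)+t\big)\le K^{CN}e^{-kt}.
\]
\end{proposition}

\subsection{Replicas with zero sum}

We enforce the constraint on the mean by using $k+1$ replicas which add up to zero. Let $O$ be a $k\times(k+1)$ matrix whose rows form an orthonormal basis of $(1,\ldots,1)^\perp$, and let $o_0,\ldots,o_k$ be its columns. Write $Y\in\R^{N\times k}$ as $(W,U)$, with $W\in\R^{d\times k}$ and $U\in\R^{n\times k}$. The vectors $x_j=Yo_j$ satisfy $\sum_jx_j=0$ and $\sum_j|x_j|^2=\|Y\|_F^2$, and the same identities hold for each of the two blocks. Since $\det(o_1,\ldots,o_k)^2=1/(k+1)$, we have $dY=(k+1)^{N/2}dx_1\cdots dx_k$. Define
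\[
\psi_k(Y)=\sum_{j=0}^k\big(\psi(z+Yo_j)-\psi(z)\big),
\]
which is convex, and nonnegative by Jensen's inequality. Define also
\begin{align*}
Z_k(X)&=\int e^{-\psi_k(W,XW)}\,dW,\\
\Lambda_k(\beta,\gamma)&=-\frac1k\log\int\exp\Big(-\psi_k(Y)-\frac\beta2\|W\|_F^2-\frac\gamma2\|U\|_F^2\Big)\,dY.
\end{align*}

\begin{lemma}\label{le:replicas}
For every matrix $X$ and all $\beta,\gamma>0$,
\[
Z_k(X)\le K^Ne^{-k(\Gamma_X(z)-\psi(z))},\qquad\Lambda_k(\beta,\gamma)\le\Lambda(z,\beta,\gamma)-\psi(z)+\frac{CN\log K}k.
\]
\end{lemma}
\begin{proof}
Fix $\zeta\in\R^d$. Let $a(w)=\exp(\psi(z)-\psi(z+(w,Xw))+\zeta\cdot w)$ and $w_j=Wo_j$. Since $\psi_k\ge0$ and $\sum_jw_j=0$,
\[
e^{-\psi_k(W,XW)}\le e^{-\frac k{k+1}\psi_k(W,XW)}=\prod_{l=0}^k\Big(\prod_{j\ne l}a(w_j)\Big)^{1/(k+1)}.
\]
For each $l$, we have $dW=(k+1)^{d/2}\prod_{j\ne l}dw_j$. H\"older's inequality thus gives $Z_k(X)\le(k+1)^{d/2}(\int a)^k$. Optimizing over $\zeta$ proves the first claim.

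For the second, let $\mu=\mu_{z,\beta,\gamma}$, so that $\log\mu(0)=\Lambda(z,\beta,\gamma)-\psi(z)$. The linear tilts cancel, so the integrand in $\Lambda_k$ equals $\prod_{j=0}^k(\mu(x_j)/\mu(0))$. Hence
\[
e^{-k\Lambda_k(\beta,\gamma)}=(k+1)^{N/2}\mu(0)^{-k-1}\mu^{*(k+1)}(0).
\]
The convolution power $\mu^{*(k+1)}$ is centered and log-concave, and its covariance is $k+1$ times that of $\mu$. Applying Theorem \ref{th:known}(3) to both densities gives $(k+1)^{N/2}\mu^{*(k+1)}(0)\ge K^{-CN}\mu(0)$.
\end{proof}

\subsection{A law for the planted replicas}

We next choose $\beta$ and $\gamma$ self-consistently. We need $\beta V$ to be large, so that the Gram matrix of $W$ concentrates. We arrange this by adding a small multiple of $\log V$ to the objective.

\begin{lemma}\label{le:saddle}
There exist $V>0$, $p\in[r,2N]$ and $\sigma\in[0,n]$ with the following properties. The probability density
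\[
\mu_k(Y)\propto\exp\Big(-\psi_k(Y)-\frac p{2V}\|W\|_F^2-\frac1{2V}\|U\|_F^2\Big)
\]
satisfies $\E_{\mu_k}[W^\top W]=VI_k$ and $\E_{\mu_k}[U^\top U]=\sigma VI_k$. Moreover,
\begin{equation}\label{eq:saddle-value}
\Lambda_k(p/V,1/V)+\frac n2\log(2\pi V)-\frac p2\le\Psi(z)-\psi(z)+\frac{CN\log K}k.
\end{equation}
\end{lemma}
\begin{proof}
For $s\in\R$ and $p\in[1,2N]$, let
\[
A(s,p)=\Lambda_k(pe^{-s},e^{-s})+\frac n2(s+\log2\pi)-\frac p2+\frac r2s.
\]
Since $\psi_k\ge0$, the function $A(s,1)+\frac{d-r}2s$ is bounded from below. By (A.2), $\psi_k(Y)-\|W\|_F/K$ is bounded from below, and hence so is $A(s,1)-\frac r2s$. It follows that $\max_pA(s,p)\to\infty$ as $|s|\to\infty$. Let $s_*$ minimize this maximum, let $p$ be the corresponding maximizer, and set $V=e^{s_*}$.

\emph{Step 1: the Gram matrices.} Under $\mu_k$ the vectors $x_0,\ldots,x_k$ are exchangeable with zero sum. They are therefore centered, and the expected Gram matrix of either block is a multiple of $O^\top O$. Thus $\E_{\mu_k}[W^\top W]=\omega VI_k$ and $\E_{\mu_k}[U^\top U]=\sigma VI_k$ for some $\omega,\sigma\ge0$. Theorem \ref{th:known}(1) gives $\sigma\le n$.

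The function $A$ is smooth and strictly concave in $p$, so the envelope theorem gives $\partial_sA(s_*,p)=0$. This reads
\[
p\omega=n+r-\sigma\in[r,n+r].
\]
We also have $\partial_pA(s_*,p)=(\omega-1)/2$. If $p=1$, then $\omega\le1$ and $p\omega<r$. If $p=2N$, then $\omega\ge1$ and $p\omega>n+r$. Hence $p$ is an interior maximizer, which gives $\omega=1$ and $p=n+r-\sigma\ge r$.

\emph{Step 2: $V\ge K^{-13}$.} Suppose not. Let $Q(Y)=(p\|W\|_F^2+\|U\|_F^2)/V$, and let $\nu\propto e^{-Q/2}$ be the corresponding Gaussian measure. Markov's inequality gives $\nu(\|Y\|_F>K^{-5})\le NkVK^{10}\le1/K$. By \eqref{eq:regular}, $\psi_k(Y)\le2K^{-2}$ when $\|Y\|_F\le K^{-5}$. Thus $\int e^{-\psi_k}d\nu\ge1/2$, and $d\mu_k/d\nu\le2$. Under $\nu$, the variable $Q$ is chi-squared with $Nk$ degrees of freedom. Since $\E_{\mu_k}Q=k(n+r)$, we get
\[
k(d-r)=Nk-\E_{\mu_k}Q\le2\E_\nu|Q-Nk|\le2\sqrt{2Nk}\le3N.
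\]
This contradicts $k(d-r)\ge kr\ge100N$.

\emph{Step 3: the value.} Let
\[
b(s)=\max_{p'\in[1,2N]}\Big\{\Lambda(z,p'e^{-s},e^{-s})+\frac n2(s+\log2\pi)-\frac{p'}2\Big\},
\]
so that $\inf b\le\Psi(z)$ by \eqref{eq:dual}. Let $s_1$ be a large universal multiple of $\log K$. For $s\ge s_1$ and $p'\in[1,2N]$, the two bounds of Lemma \ref{le:apriori}(3) give, in turn,
\[
\Lambda(z,p'e^{-s_1},e^{-s_1})\le\Lambda(z,p'e^{-s},e^{-s_1})+1\le\Lambda(z,p'e^{-s},e^{-s})+\frac n2(s-s_1)+1.
\]
Thus $b(s_1)\le b(s)+1$ for $s\ge s_1$, and there is some $s\le s_1$ with $b(s)\le\Psi(z)+2$. The minimality of $s_*$ and Lemma \ref{le:replicas} now give
\[
A(s_*,p)\le\Psi(z)-\psi(z)+2+\frac r2s_1+\frac{CN\log K}k.
\]
The left-hand side of \eqref{eq:saddle-value} equals $A(s_*,p)-\frac r2s_*$. The claim follows from Step 2 and the bound $r\le CN/k$.
\end{proof}

If $W$ has rank $k$, then $XW$ has the density
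\[
q(U\,|\,W)=\det(2\pi W^\top W)^{-n/2}\exp\Big(-\tfrac12\tr\big[U^\top U(W^\top W)^{-1}\big]\Big).
\]
For such $W$ we write $W^+=(W^\top W)^{-1}W^\top$.

\begin{lemma}\label{le:annealed}
There is a Borel set $\mathcal G\subset\R^{N\times k}$, on which $\rank W=k$ and $\|UW^+\|^2\le3N$, such that
\[
\int_{\mathcal G}e^{-\psi_k(Y)}q(U\,|\,W)\,dY\ge K^{-CN}e^{-k(\Psi(z)-\psi(z))}.
\]
\end{lemma}
\begin{proof}
In the notation of Lemma \ref{le:saddle}, let $\Delta=W^\top W/V-I$ and $\Delta'=U^\top U/V-\sigma I$. Both have mean zero under $\mu_k$. Applying Theorem \ref{th:known}(1) to each of their entries, and to $\tr\Delta$, we find
\[
\E_{\mu_k}\|\Delta\|_F^2\le\frac{4k^2}p\le\frac1{25},\qquad\E_{\mu_k}(\tr\Delta)^2\le\frac{4k}p\le\frac1{25},\qquad\E_{\mu_k}\|\Delta'\|_F^2\le4k^2\sigma\le\frac{N^2}{25}.
\]
Define
\[
\mathcal G=\big\{\|\Delta\|_F\le\tfrac12,\ |\tr\Delta|\le\tfrac12,\ \|\Delta'\|_F\le\tfrac N2\big\}.
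\]
Then $\mu_k(\mathcal G)\ge13/25$ by Markov's inequality. On $\mathcal G$ we have $W^\top W\succeq\frac V2I$ and $\|U^\top U\|\le\frac32NV$, which proves the two claims about $W$ and $UW^+$.

Let $M=I-(I+\Delta)^{-1}=\Delta-\Delta^2(I+\Delta)^{-1}$. On $\mathcal G$ we have $\|M\|_F\le1$, $\tr M\ge-1$, and $\log\det(I+\Delta)\le\tr\Delta\le\frac12$. With $Q$ as in the previous proof, it follows that on $\mathcal G$
\begin{align*}
Q(Y)+2\log q(U\,|\,W)&=pk-nk\log(2\pi V)+p\tr\Delta-n\log\det(I+\Delta)+\tr[(\sigma I+\Delta')M]\\
&\ge pk-nk\log(2\pi V)-3N.
\end{align*}
Finally, $e^{-\psi_k}=e^{-k\Lambda_k(p/V,1/V)}e^{Q/2}\mu_k$. Integrate over $\mathcal G$ and use \eqref{eq:saddle-value}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:upper}]
Let $\mathcal B$ be the set of matrices in the statement. For $(W,U)\in\mathcal G$, the conditional law of $X$ given $XW=U$ is the law of
\[
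\tilde X=X(I-WW^+)+UW^+.
\]
We have $\rank(X-\tilde X)\le k$. If $X\in\mathcal B$, then $\|\tilde X\|\le K^2+\sqrt{3N}\le K^3$, and Proposition \ref{pr:rank} shows that $\tilde X$ belongs to
\[
\tilde{\mathcal B}=\big\{X':\Gamma_{X'}(z)\ge\Psi(z)+t-Ck\log K\big\}.
\]
Therefore $\PP(X\in\tilde{\mathcal B}\,|\,XW=U)\ge\PP(X\in\mathcal B)$ on $\mathcal G$. By Tonelli's theorem and Lemma \ref{le:annealed},
\[
\E\big[Z_k(X)1_{\tilde{\mathcal B}}(X)\big]\ge\PP(X\in\mathcal B)\int_{\mathcal G}e^{-\psi_k(Y)}q(U\,|\,W)\,dY\ge\PP(X\in\mathcal B)\,K^{-CN}e^{-k(\Psi(z)-\psi(z))}.
\]
On the other hand, since $k^2\le N$, Lemma \ref{le:replicas} gives $Z_k\le K^{CN}e^{-k(\Psi(z)-\psi(z)+t)}$ on $\tilde{\mathcal B}$. Comparing the two bounds proves the claim.
\end{proof}

\section{The lower bound}\label{se:lower}

Keep the assumptions of Section \ref{se:upper}. Since $\Psi$ is convex, it has a subgradient $\theta_z$ at $z$, and $|\theta_z|\le K^C$ by Corollary \ref{co:lipschitz}. Define
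\[
f_z(x)=\exp\big(-\psi(x)+\Psi(z)+\theta_z\cdot(x-z)\big),\qquad T_z(X)=\int_{\R^d}f_z(w,Xw)\,e^{-|w|/K^2}\,dw.
\]
By the Gibbs inequality, an upper bound on $T_z(X)$ yields a lower bound on $\Gamma_X$ at points of $E_X$ near $z$. We will obtain one from the $k$th moment of $T_z(X)$. The only property of $\Psi$ that this requires is contained in the next lemma.

\begin{lemma}\label{le:local}
For every $(w_0,u_0)\in\R^N$ and $V>0$,
\begin{equation}\label{eq:local}
\int_{|w-w_0|^2\le V}\int_{\R^n}f_z(w,u)\,\varphi_V(u-u_0)\,du\,dw\le1.
\end{equation}
Moreover, $\sup f_z\le K^{Cd}$.
\end{lemma}
\begin{proof}
The integral $I$ in \eqref{eq:local} is finite because $\psi\ge-K$, and we may assume that it is positive. Let $\mu$ be the normalized integrand, and let $\bar x$ be its mean. Then $\Var_\mu(w)\le V$ and $\Var_\mu(u)\le\E_\mu|u-u_0|^2$. By the equality case of \eqref{eq:gibbs} and the definition of $\Psi$,
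\[
-\log I\ge\Psi(\bar x)-\Psi(z)-\theta_z\cdot(\bar x-z)\ge0.
\]

For the second claim, note that $\log f_z$ is concave, and that $\log f_z\ge-1/\delta$ on $B(z,1/K)$ for some $\delta=K^{-C}\le1/2$. Suppose that $f_z(x)\ge1$. Then $\log f_z\ge\frac12\log f_z(x)-1$ on the ball of radius $\delta/K$ about $(w_0,u_0):=(1-\delta)x+\delta z$. For $V=\delta^2/(2NK^2)$, this ball contains the set $\{|w-w_0|^2\le V,\ |u-u_0|^2\le2nV\}$. Thus \eqref{eq:local} gives
\[
\tfrac12e^{-1}f_z(x)^{1/2}\big(2\sqrt{V/d}\big)^d\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:onestep}
Let $H\subset\R^d$ be a subspace of dimension less than $k$, and let $A:H\to\R^n$ be linear with $\|A\|\le K^2$. Write $w=w'+w''$ with $w'\in H$ and $w''\perp H$. Then
\[
\int_{\R^d}\int_{\R^n}f_z(w,u)\,e^{-|w|/K^2}\varphi_{|w''|^2}(u-Aw')\,du\,dw\le K^{Ck}.
\]
\end{lemma}
\begin{proof}
Let $\tau_0\le1/2$. Since $\dim H^\perp\ge d/2$ and $\sup f_z\le K^{Cd}$, the region $|w''|<\tau_0$ contributes at most $K^{Cd}(2\tau_0)^{d/2}$. Fix $\tau_0=K^{-C}$ so small that this is at most $1$.

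On the remaining region, we dominate the Gaussian kernel by a mixture of the kernels in \eqref{eq:local}. On $H\times(0,\infty)$, define the measure
\[
\chi(dw_0,dV)=\exp\Big(-\frac{|w_0|+\sqrt V}{3K^2}\Big)\,dw_0\,dV,
\]
whose total mass is at most $K^{Ck}$. Fix $w$ with $\tau:=|w''|\ge\tau_0$, and consider the pairs $(w_0,V)$ such that
\[
|w_0-w'|\le\tau_0K^{-3},\qquad(1+1/N)\tau^2\le V\le(1+2/N)\tau^2.
\]
These pairs satisfy $|w_0|+\sqrt V\le1+3|w|$, so they form a set of $\chi$-measure at least $K^{-Ck}e^{-|w|/K^2}$. They also satisfy $|w-w_0|^2\le V$. Using the inequality $|a+b|^2/V\le|a|^2/\tau^2+|b|^2/(V-\tau^2)$, we find for all $u$ that
\[
\frac{\varphi_{\tau^2}(u-Aw')}{\varphi_V(u-Aw_0)}\le\Big(\frac V{\tau^2}\Big)^{n/2}\exp\Big(\frac{|A(w'-w_0)|^2}{2(V-\tau^2)}\Big)\le e^2.
\]
Consequently, whenever $|w''|\ge\tau_0$,
\[
e^{-|w|/K^2}\varphi_{|w''|^2}(u-Aw')\le K^{Ck}\int1_{\{|w-w_0|^2\le V\}}\,\varphi_V(u-Aw_0)\,\chi(dw_0,dV).
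\]
Multiply by $f_z(w,u)$, integrate, and apply \eqref{eq:local} for each $(w_0,V)$.
\end{proof}

\begin{proposition}\label{pr:lower}
For every $t\in\R$,
\[
\PP\big(\|X\|\le K^2,\ \log T_z(X)\ge t\big)\le K^{CN}e^{-kt}.
\]
\end{proposition}
\begin{proof}
Given $w_1,\ldots,w_j\in\R^d$, let $H_j$ be their span. Set $I_0=1$ and
\[
I_j=\int\E\Big[1_{\{\|X|_{H_j}\|\le K^2\}}\prod_{i=1}^jf_z(w_i,Xw_i)\,e^{-|w_i|/K^2}\Big]\,dw_1\cdots dw_j.
\]
Bound the indicator by the one for $H_{j-1}$, and condition on $X|_{H_{j-1}}=A$. The first $j-1$ factors are then determined. With $w_j$ decomposed along $H_{j-1}$, the vector $Xw_j$ has the conditional density $\varphi_{|w_j''|^2}(\cdot-Aw_j')$. Integrating over $w_j$ with Lemma \ref{le:onestep}, we get $I_j\le K^{Ck}I_{j-1}$ for $j\le k$. Hence
\[
\E\big[T_z(X)^k1_{\{\|X\|\le K^2\}}\big]\le I_k\le K^{Ck^2}\le K^{CN},
\]
and Markov's inequality finishes the proof.
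\end{proof}

\section{The TAP formula and the Gaussian comparison}\label{se:proof}

We first make the estimates of the last two sections uniform in $z$. The standard bound $\PP(\|X\|>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$ \cite[Theorem II.13]{DS} implies
\begin{equation}\label{eq:norm}
\PP(\|X\|>K^2)\le e^{-K^4/8}\le\tfrac12K^{-N}.
\end{equation}

\begin{proposition}\label{pr:uniform}
With probability at least $1-K^{-N}$, every $K$-regular point $z\in E_X$ satisfies
\[
|\Gamma_X(z)-\Psi(z)|\le CN^{2/3}\log K.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:norm}, we may work on the event $\|X\|\le K^2$. If $d<2r$, then $d\le CN^{2/3}$, and the claim follows from Lemma \ref{le:apriori}(2) and Proposition \ref{pr:rank}. Assume then that $d\ge2r$.

Let $\mathcal R$ be the deterministic set of $K$-regular points of norm at most $K^6$. By \eqref{eq:regular}, it contains every $K$-regular point of $E_X$. Choose $\delta=K^{-C}\le1/4K$ such that $1/\delta$ bounds the Lipschitz constants in Corollary \ref{co:lipschitz}. Let $\mathcal Z\subset\mathcal R$ be a $\delta$-net of $\mathcal R$ with at most $K^{CN}$ points. Apply Propositions \ref{pr:upper} and \ref{pr:lower} to each point of $\mathcal Z$, with $t$ a large universal multiple of $(N/k)\log K$. Outside an event of probability $\frac12K^{-N}$, we obtain
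\[
\Gamma_X(z')\le\Psi(z')+t\quad\text{and}\quad\log T_{z'}(X)\le t\qquad\text{for all }z'\in\mathcal Z.
\]

Let $z=(m,Xm)$ be $K$-regular, and pick $z'\in\mathcal Z$ with $|z-z'|\le\delta$. The first inequality gives $\Gamma_X(z)\le\Psi(z)+t+2$. For the converse, let $\nu$ be the translate by $m$ of the minimizer $\nu^{\R^d}$ from Section \ref{se:rank}. Under $\nu$, the point $(w,Xw)$ has mean $z$, and
\[
\Gamma_X(z)=\int\psi(w,Xw)\,d\nu+\Ent(\nu).
\]
We also have $\int|w|\,d\nu\le3K^2$ by \eqref{eq:width}. The Gibbs inequality therefore gives
\[
-t\le-\log T_{z'}(X)\le\Gamma_X(z)-\Psi(z')-\theta_{z'}\cdot(z-z')+3\le\Gamma_X(z)-\Psi(z)+5.\qedhere
\]
\end{proof}

To use this estimate, we must check that the points of interest are regular.

\begin{lemma}\label{le:interior}
If $X$ is $K$-feasible, then $(\bar w,X\bar w)$ is $K^C$-regular. Moreover, there is a $K^C$-regular point $z\in E_X$ with $\Psi(z)\le\Phi(X)+2$.
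\end{lemma}
\begin{proof}
Let $z_0=(w_0,Xw_0)$ be $K$-regular. By convexity, for any $z_1$ and any $a\in(0,1)$,
\begin{equation}\label{eq:cone}
\psi\le\max\{\psi(z_1),K\}\quad\text{on }B\big((1-a)z_1+az_0,\,a/K\big).
\end{equation}

Write $G(w)=\psi(w,Xw)$, and set $\delta=1/8K$. Let $\rho'$ be the law of $(1-\delta)w+\delta w_0$ for $w\sim\rho_X$. Since $G((1-\delta)w+\delta w_0)\le G(w)+2\delta K$, we have
\[
\rho'\le(1-\delta)^{-d}e^{2\delta K}\rho_X\le2\rho_X.
\]
Thus $\rho''=2\rho_X-\rho'$ is a probability density. Its mean $w_1$ satisfies $\bar w=(w_1+\delta w_0)/(1+\delta)$. Since $G+K\ge0$, Jensen's inequality and Lemma \ref{le:energy} give
\[
G(w_1)+K\le\int(G+K)\,d\rho''\le2\int(G+K)\,d\rho_X\le6K.
\]
The first claim follows from \eqref{eq:cone} with $z_1=(w_1,Xw_1)$ and $a=\delta/(1+\delta)$.

For the second claim, Lemma \ref{le:apriori} gives $-K^C\le\Phi(X)\le\Psi(z_0)\le K^C$. Choose $z_1\in E_X$ with $\Psi(z_1)\le\Phi(X)+1$. Then $\psi(z_1)\le K^C$ by Lemma \ref{le:apriori}(1). For a sufficiently small $a=K^{-C}$, the point $z=(1-a)z_1+az_0$ satisfies $\Psi(z)\le\Phi(X)+2$ by convexity. It is $K^C$-regular by \eqref{eq:cone}.
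\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(2,3)]
Let $\mathcal E$ be the event of Proposition \ref{pr:uniform}, applied with the power of $K$ from Lemma \ref{le:interior} in place of $K$. Let $\varepsilon_0=CN^{2/3}\log K$ be the resulting error. On $\mathcal E\cap\mathcal F$, let $z$ be as in Lemma \ref{le:interior}, and let $\bar z=(\bar w,X\bar w)$.

For a point of $E_X$, the choice $\zeta=0$ in \eqref{def:Gamma} gives the value $F(X)$. Thus $F(X)\le\Gamma_X(z)$. At $\bar z$ this choice is optimal by Jensen's inequality, so $F(X)=\Gamma_X(\bar z)$. Therefore
\[
\Phi(X)\le\Psi(\bar z)\le F(X)+\varepsilon_0\le\Gamma_X(z)+\varepsilon_0\le\Phi(X)+2+2\varepsilon_0,
\]
which proves (2).

For (3), part (1) shows that $m\mapsto\Psi(m,Xm)$ is $\lambda$-strongly convex. Evaluating it at the midpoint of $m$ and $\bar w$ gives $\Phi(X)\le\Phi(X)+\varepsilon-\frac\lambda8|m-\bar w|^2$.
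\end{proof}

The last part uses the CGMT in the following form.

\begin{theorem}{\cite[Theorem 3]{TOH}}\label{th:CGMT}
Let $S_1\subset\R^j$ and $S_2\subset\R^n$ be compact, and let $J$ be continuous on $S_1\times S_2$. Let $\hat X\in\R^{n\times j}$, $g\in\R^n$ and $\hat h\in\R^j$ have independent standard Gaussian entries. Define
\begin{align*}
P&=\min_{a\in S_1}\max_{b\in S_2}\big\{b^\top\hat Xa+J(a,b)\big\},\\
P'&=\min_{a\in S_1}\max_{b\in S_2}\big\{|a|\,g\cdot b-|b|\,\hat h\cdot a+J(a,b)\big\}.
\end{align*}
Then $\PP(P<c)\le2\PP(P'\le c)$ for all $c\in\R$. If $S_1$ and $S_2$ are convex and $J$ is convex-concave, then also $\PP(P>c)\le2\PP(P'\ge c)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}(4)]
Let $E'=\{(m,v):|v-|m|g|\le h\cdot m\}$, and let $T\subset\R^N$ be compact and nonempty. For $\eta>0$, apply Theorem \ref{th:CGMT} with $S_1=\{(m,\eta v):(m,v)\in T\}$, with $S_2$ the unit ball, and with $J((m,\eta v),b)=-b\cdot v$. Take $X$ and $h$ to be the first blocks of $\hat X$ and $\hat h$. As $\eta\downarrow0$, the values $P$ and $P'$ converge pointwise to
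\[
D=\min_{(m,v)\in T}|Xm-v|,\qquad D'=\min_{(m,v)\in T}\Big(\big|v-|m|g\big|-h\cdot m\Big)_+.
\]
By Fatou's lemma, both inequalities of Theorem \ref{th:CGMT} hold for $(D,D')$. Letting $c\downarrow0$, we obtain
\begin{align}
\PP(E_X\cap T\ne\emptyset)&\le2\PP(E'\cap T\ne\emptyset),\label{eq:hit}\\
\PP(E_X\cap T=\emptyset)&\le2\PP(E'\cap T=\emptyset)\qquad\text{if }T\text{ is convex}.\label{eq:miss}
\end{align}
Taking increasing unions extends \eqref{eq:hit} to open sets and \eqref{eq:miss} to open convex sets.

By part (1), the set $\{\Psi<t\}$ is open and convex. Hence
\[
\PP(\Phi(X)<t)\le2\PP(\Phi'<t),\qquad\PP(\Phi(X)\ge t)\le2\PP(\Phi'\ge t).
\]
Together with part (2), these give the first two claims. For the third, suppose that $\mathcal E\cap\mathcal F$ holds, that $\Phi(X)<t$, and that $(\bar w,X\bar w)\in S$. By part (2), $E_X$ then meets the open set $S\cap\{\Psi<t+\varepsilon\}$. By \eqref{eq:hit}, this has probability at most $2\PP(\Phi'_S<t+\varepsilon)$.
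\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:classification}]
For $\psi_y$, the integral in \eqref{def:Lambda} factorizes. Completing the square in each factor gives
\[
\Lambda\big((m,v),\beta,1/V\big)+\frac n2\log(2\pi V)=R_\beta(m)+\sum_{i=1}^n\ell_V(y_iv_i)
\]
on $\Omega$, while $R_\beta=+\infty$ outside the interior of $\{R<\infty\}$. By Lemma \ref{le:dual}, the function in the statement is $\Psi(m,Xm)$, and it is convex by Theorem \ref{th:main}(1).

Let $w_0$ be the center of the ball on which $R\le K$, so that $|w_0|\le2K^2$. If $\|X\|\le K^2$, then $\psi_y\le K+K(n+(2K^4+1)^2)\le K^{12}$ on $B((w_0,Xw_0),1/K)$. Thus $X$ is $K^{12}$-feasible for every $y$. Apply Theorem \ref{th:main}(2) with $K^{12}$ in place of $K$ to each $\psi_y$. By \eqref{eq:norm}, the total failure probability is at most $2^nK^{-12N}+\frac12K^{-N}\le K^{-N}$.
\end{proof}

\end{document}
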